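# Singular Linear-Quadratic Control with Multiplicative Noise: Necessary and Sufficient Conditions for the Existence of Regular and Distributional Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon linear-quadratic (LQ) problem for Itô systems with constant coefficients, state- and control-dependent noise, and an arbitrary positive semidefinite cost. A finite recursion of subspaces, which uses only linear algebra, produces a reduced system with a coercive cost. The optimal cost is finite for all initial states if and only if the reduced system is mean-square stabilizable, and it is then given by one nonsingular Riccati equation. In that case we determine the initial states from which the infimum is attained by a process, and those from which it is attained by a distribution in the mean-square sense. A subspace test decides whether each property holds for all initial states. In contrast with the deterministic theory, distributions do not always suffice, and a positive definite solution of the constrained generalized Riccati equation does not guarantee an optimal control. For mean-square stabilizable systems we also characterize perfect regulation with stability.

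## I. Introduction

The deterministic LQ problem with a singular input weight has a geometric solution. Hautus and Silverman [3] and Willems, Kitapçi and Silverman [4] reduced it to a regular problem of lower dimension, and showed that the infimum is attained once distributions are allowed. Geerts and Hautus [6] determined when the cost can be made finite. Kwakernaak and Sivan [7] and Francis [8] determined when a stabilizing control can make it arbitrarily small. Ferrante and Ntogramatzidis [1], [2] proved that impulse-free optimal controls exist from all initial states exactly when the constrained generalized Riccati equation has a positive semidefinite solution. An equivalent condition in [1] is that the cost can be made finite and that the smallest input-containing subspace $\mathcal S^\star$ equals $\mathcal R^\star=\mathcal V^\star\cap\mathcal S^\star$, where $\mathcal V^\star$ is the largest output-nulling subspace.

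For systems with multiplicative noise, the regular theory goes back to Wonham [9]. Singular and indefinite problems with a stability constraint were treated by semidefinite programming in [10], [11]. Sun and Yong [12] proved that such a problem is solvable exactly when a generalized Riccati equation has a static stabilizing solution. On a finite horizon, attainment has been studied through regularization [13] and through further Riccati equations [14]. Most recently, Zhang, Yang and Meng [15] represented the finite-horizon value, attained or not, by a Riccati equation with a compensating measure. These criteria involve the solution of a Riccati equation, a semidefinite program or a limit of regularized problems. To our knowledge, there has been no stochastic counterpart of the reduction in [3], [4] or of the subspace test in [1], and it was not known when distributions suffice.

This paper supplies these results for constant coefficients and semidefinite weights. The answers differ from the deterministic ones. A large input injects noise into the state, so it is free of charge only if that noise enters directions which are themselves free of charge. This circularity leads to a recursion in which output-nulling and input-containing steps alternate. The main point is to prove that no singularity is left when the recursion stops, although the remaining input weight may still be zero. We do so by an observability inequality that is uniform over all inputs.

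Several ideas are borrowed. Treating cheaply reachable states as new inputs is the device of [3], [4]. Invariant subspaces have been used for stochastic stabilizability in [16], [17] and for stochastic controllability in [18], [19]; the last paper also obtains null controllability with polynomial small-time cost. Our separation argument is a form of facial reduction [20], related to the theorems of alternatives for deterministic systems in [21]. The iteration in Proposition 1 follows the Lebeau–Robbiano method as presented by Miller [22].

**Notation.** We write $M^\top$ and $M^\dagger$ for the transpose and the Moore–Penrose inverse of $M$, and $\mathbb E$ for expectation. For a subspace $\mathcal N$, $\pi_{\mathcal N}$ is the orthogonal projector onto $\mathcal N^\perp$. Matrices of size zero are allowed, and conditions on them are void. See [5] for the deterministic geometric notions.

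### A. Preliminaries

Let $(W_1,\dots,W_d)$ be a standard Brownian motion with respect to a filtration $(\mathscr F_t)$ satisfying the usual conditions. A process is *admissible* if it is progressively measurable and belongs to $L^2(\Omega\times[0,T])$ for every $T$. The system $\Sigma$ is

$$dx=(Ax+Bu)\,dt+\sum_{i=1}^d(A_ix+B_iu)\,dW_i,\qquad y=Cx+Du,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$

with an admissible $\mathbb R^m$-valued input $u$. We call $w=(x,u)$ a *trajectory*, and set

$$E=[\,I\ \ 0\,],\quad F=[\,A\ \ B\,],\quad G_i=[\,A_i\ \ B_i\,],\quad H=[\,C\ \ D\,],\quad \Pi=H^\top H .$$

Thus the Popov matrix $\Pi$ is an arbitrary positive semidefinite matrix. The system is (mean-square) *stabilizable* if from every $x_0$ there is a trajectory with $\mathbb E\int_0^\infty|w|^2dt<\infty$.

**Problem 1.** Minimize $J(x_0,u)=\mathbb E\int_0^\infty|y|^2dt$ over the admissible inputs.

Let $J^*(x_0)$ be the infimum. The *finite cost condition* is that $J^*(x_0)<\infty$ for all $x_0$. A *regular solution* is an admissible $u$ with $J(x_0,u)=J^*(x_0)<\infty$. A sequence of trajectories $w_k$ from $x_0$ is *minimizing* if the costs tend to $J^*(x_0)<\infty$.

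Extend processes by zero to $t<0$, and write $\langle w,\varphi\rangle=\int\varphi\,w\,dt$ for $\varphi\in C_c^\infty(\mathbb R)$. Problem 1 has a *distributional solution* from $x_0$ if, for some minimizing sequence, $\langle w_k,\varphi\rangle$ converges in $L^2(\Omega)$ for every $\varphi$. Both the state and the input are required to converge.

For $X=X^\top$ define

$$\Pi_X=\Pi+E^\top XF+F^\top XE+\sum_iG_i^\top XG_i=\begin{bmatrix}Q_X&S_X\\S_X^\top&R_X\end{bmatrix}.$$

By Itô's formula, every trajectory satisfies

$$\mathbb E\int_0^T|y|^2dt+\mathbb E\,x(T)^\top Xx(T)=x_0^\top Xx_0+\mathbb E\int_0^Tw^\top\Pi_Xw\,dt.\tag{2}$$

The constrained generalized continuous algebraic Riccati equation CGCARE($\Sigma$) is

$$Q_X-S_XR_X^\dagger S_X^\top=0,\qquad \ker R_X\subseteq\ker S_X .$$

For $X\ge0$, taking a Schur complement shows that it is equivalent to

$$\Pi_X\ge0\quad\text{and}\quad E\ker\Pi_X=\mathbb R^n.\tag{3}$$

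The feedback $u=-R_X^\dagger S_X^\top x$ then keeps $w$ in $\ker\Pi_X$. By (2), its cost is at most $x_0^\top Xx_0$.

### B. The subspaces and the reduced system

For subspaces $\mathcal N,\mathcal V\subseteq\mathbb R^n$ let

$$\mathcal Z(\mathcal V)=\{w\in\ker\Pi:\ Ew,\,G_1w,\dots,G_dw\in\mathcal V\},\qquad
\Phi_{\mathcal N}(\mathcal V)=\mathcal N+E\{w\in\mathcal Z(\mathcal V):Fw\in\mathcal V\}.$$

We call $\mathcal V$ *input-containing* if $F\mathcal Z(\mathcal V)\subseteq\mathcal V$, and *output-nulling modulo* $\mathcal N$ if $\Phi_{\mathcal N}(\mathcal V)=\mathcal V$. The map $\Phi_{\mathcal N}$ is monotone, so its iterates from $\mathbb R^n$ decrease in at most $n$ steps to its largest fixed point. We denote this fixed point by $\mathcal V^\star(\mathcal N)$, and put $\mathcal V^\star=\mathcal V^\star(\{0\})$.

The central recursion is

$$\mathcal N_0=\{0\},\qquad \mathcal V_k=\mathcal V^\star(\mathcal N_k),\qquad \mathcal N_{k+1}=\mathcal V_k+F\mathcal Z(\mathcal V_k).\tag{4}$$

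It increases in at most $n$ steps to a subspace $\mathcal N^\star$. By monotonicity, $\mathcal N^\star$ is the smallest input-containing subspace $\mathcal N$ with $\mathcal V^\star(\mathcal N)=\mathcal N$.

We also need the states reachable by impulses that excite neither the output nor the noise. They form the limit $\mathcal S_\circ$ of the increasing sequence

$$\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=F\{w\in\ker\Pi:\ Ew\in\mathcal S_j,\ G_1w=\dots=G_dw=0\}.\tag{5}$$

By induction, $\mathcal S_\circ\subseteq\mathcal N^\star$.

Let $\mathcal N$ be any input-containing subspace, and let the columns of $U$ be an orthonormal basis of $\mathcal N^\perp$. The columns of $E^\top U$ are orthonormal and orthogonal to $\mathcal Z(\mathcal N)$. Complete them to an orthonormal basis of $\mathcal Z(\mathcal N)^\perp$, and call the resulting matrix $O$. The *quotient* $\hat\Sigma$ of $\Sigma$ by $\mathcal N$ is the system of the form (1) with

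$$\hat E=U^\top EO=[\,I\ \ 0\,],\qquad \hat F=U^\top FO,\qquad \hat G_i=U^\top G_iO,\qquad \hat H=HO .$$

The matrices $U^\top E$, $U^\top F$, $U^\top G_i$ and $H$ vanish on $\mathcal Z(\mathcal N)=\ker O^\top$. Hence each trajectory $w$ of $\Sigma$ gives a trajectory $\hat w=O^\top w$ of $\hat\Sigma$, with state $\xi=U^\top x$ and the same output. Moreover,

$$\Pi_{UYU^\top}=O\,\hat\Pi_Y\,O^\top,\qquad \ker\hat E\cap\ker\hat H\cap\bigcap_i\ker\hat G_i=\{0\}.\tag{6}$$

The *reduced system* is the quotient by $\mathcal N^\star$.

## II. Main results

The first theorem makes no assumption on $\Sigma$.

**Theorem 1.** *Let $\hat\Sigma$ be the reduced system.*

*(i) For every $T>0$, $\inf_u\mathbb E\int_0^T|y|^2dt=0$ if and only if $x_0\in\mathcal N^\star$.*

*(ii) There is $c>0$ such that $\mathbb E\int_0^\infty|\hat w|^2dt\le c\,\mathbb E\int_0^\infty|y|^2dt$ along every trajectory of $\hat\Sigma$.*

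*(iii) The following are equivalent: $\Sigma$ satisfies the finite cost condition; $\hat\Sigma$ is stabilizable; CGCARE($\hat\Sigma$) has a solution $P\ge0$.*

*(iv) In that case $P$ is the only positive semidefinite solution, $P>0$ and $\hat R_P>0$. With $\overline X=UPU^\top$ we have $\Pi_{\overline X}\ge0$,*

$$J^*(x_0)=x_0^\top\overline Xx_0,\qquad J(x_0,u)=x_0^\top\overline Xx_0+\mathbb E\int_0^\infty w^\top\Pi_{\overline X}\,w\,dt\tag{7}$$

*for all $x_0$ and all admissible $u$. For each $\delta>0$, a linear state feedback with a deterministic, piecewise constant gain has cost at most $J^*(x_0)+\delta|x_0|^2$ for all $x_0$.*

Under the finite cost condition, let $\overline{\mathcal V}^\star(\mathcal N)$ be the subspace $\mathcal V^\star(\mathcal N)$ computed with $\Pi_{\overline X}$ in place of $\Pi$.

**Theorem 2.** *Conditions (A)–(D) are equivalent.*

**(A)** *Problem 1 has a regular solution from every initial state.*

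**(B)** *One constant state feedback gives a regular solution from every initial state.*

**(C)** *CGCARE($\Sigma$) has a solution $X\ge0$ with $\mathcal V^\star\subseteq\ker X$.*

**(D)** *The finite cost condition holds, and*

$$B\,\{u\in\ker D:\ B_1u,\dots,B_du\in\mathcal V^\star\}\subseteq\mathcal V^\star.\tag{8}$$

*Under the finite cost condition alone, a regular solution exists from $x_0$ if and only if $x_0\in\overline{\mathcal V}^\star(\{0\})$.*

**Theorem 3.** *Assume the finite cost condition. For a given $x_0$, conditions (A)–(C) are equivalent.*

**(A)** *Problem 1 has a distributional solution from $x_0$.*

**(B)** *For some minimizing sequence, $\langle w_k,\varphi\rangle$ is bounded in $L^2(\Omega)$ for every $\varphi$.*

**(C)** $x_0\in\overline{\mathcal V}^\star(\mathcal S_\circ)$.

*They hold for all $x_0$ if and only if*

$$\mathcal V^\star(\mathcal S_\circ)=\mathcal N^\star.\tag{9}$$

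The last result concerns the problem with a stability constraint. A *zero dynamics modulo* $\mathcal N$ is a matrix $\Lambda$ with $n+m$ rows such that $\pi_{\mathcal N}E\Lambda$ is injective and

$$\Pi\Lambda=0,\qquad\pi_{\mathcal N}(F\Lambda-E\Lambda\Theta_0)=0,\qquad\pi_{\mathcal N}(G_i\Lambda-E\Lambda\Theta_i)=0\quad(1\le i\le d)\tag{10}$$

for some square matrices $\Theta_0,\dots,\Theta_d$. We associate with it

$$d\zeta=\Theta_0\zeta\,dt+\sum_{i=1}^d\Theta_i\zeta\,dW_i,\qquad\Delta_\Lambda=\Theta_0+\Theta_0^\top+\sum_{i=1}^d\Theta_i\Theta_i^\top.\tag{11}$$

It is *nontrivial* if it has at least one column, and *non-expanding* if $\Delta_\Lambda\le0$.

**Theorem 4.** *Let $\Sigma$ be stabilizable, and let $J^+(x_0)$ be the infimum of the cost over trajectories with $\mathbb E\int_0^\infty|w|^2dt<\infty$. Starting from $\mathcal N=\{0\}$, apply the following operations in any order until neither enlarges $\mathcal N$:*

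- *replace $\mathcal N$ by $\mathcal N+F\mathcal Z(\mathcal N)$;*
- *replace $\mathcal N$ by $\mathcal N+\operatorname{im}E\Lambda$, where $\Lambda$ is a non-expanding zero dynamics modulo $\mathcal N$.*

*The final subspace $\mathcal N^+$ is independent of the choices, and $J^+(x_0)=0$ if and only if $x_0\in\mathcal N^+$. Constant stabilizing feedbacks can make the cost arbitrarily small on the unit ball of $\mathcal N^+$. In particular, perfect regulation ($J^+\equiv0$) is possible if and only if $\mathcal N^+=\mathbb R^n$.*

**Remark 1.** Without noise, (8) reads $B\ker D\subseteq\mathcal V^\star$, which is the condition $\mathcal S^\star=\mathcal R^\star$ of [1]. In that case $\mathcal S_\circ=\mathcal S^\star$ and $\mathcal N^\star=\mathcal V^\star(\mathcal S^\star)=\mathcal V^\star+\mathcal S^\star$. So (9) always holds, in agreement with [3], [4].

**Remark 2.** With noise, the deterministic statements fail. Consider

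$$dx_1=u\,dt,\qquad dx_2=\big(\tfrac32x_1+\tfrac12x_2\big)dt+u\,dW,\qquad y=x_1 .$$

The positive definite matrix $X=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ gives $w^\top\Pi_Xw=(2x_1+x_2+u)^2$, so it solves CGCARE($\Sigma$) with $R_X=1$. The smallest input-containing subspace is $\{0\}$, which lies in $\mathcal V^\star=\operatorname{span}\{e_2\}$. Both tests of [1], read literally, are therefore passed.

However, $\mathcal N^\star=\mathbb R^2$, $\overline X=0$ and $\mathcal S_\circ=\{0\}$. If $x_1(0)\ne0$, there is neither a regular nor a distributional solution. The input must approach an impulse, and its energy passes into the variance of $x_2$.

Distributions can fail with state-dependent noise alone. For $dx_1=x_2\,dt$, $dx_2=u_1dt$, $dx_3=u_2dt+x_2\,dW$ and $y=(x_1,x_3)$, one finds $\mathcal N^\star=\mathbb R^3$ and $\mathcal V^\star(\mathcal S_\circ)=\operatorname{span}\{e_2,e_3\}$.

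**Remark 3.** Time-varying gains are needed in Theorem 1. For $dx_1=u\,dt+x_2\,dW$, $dx_2=0$ and $y=x_1$, we have $\mathcal V^\star(\mathcal S_\circ)=\mathcal N^\star=\mathbb R^2$, so $J^*\equiv0$. Yet every constant gain has infinite cost when $x_2(0)\neq0$, because the variance of $x_1$ is then positive and increasing.

The alternation in (4) is also needed. Let $dz_j=u_j\,dt+s_{j+1}\,dW$ and $ds_j=u_j\,dW$ for $1\le j\le k$, with $s_{k+1}=0$ and $y=z$. Recursion (4) adds the directions $s_1,z_1,s_2,z_2,\dots$ one at a time. Thus $\mathcal N^\star=\mathbb R^{2k}$, while $\mathcal V^\star$ is a line and $\{0\}$ is input-containing.

## III. Ancillary results and proofs of the main results

Lemmas 1–3 will be applied to several systems and Popov matrices. An admissible $\mathbb R^{n+m}$-valued process $w$ is a *trajectory modulo* $\mathcal N$ from $x_0$ if, almost everywhere in $(\omega,t)$,

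$$\pi_{\mathcal N}Ew(t)=\pi_{\mathcal N}\Big(x_0+\int_0^tFw\,ds+\sum_i\int_0^tG_iw\,dW_i\Big).\tag{12}$$

For $\mathcal N=\{0\}$ these are the trajectories of $\Sigma$.

**Lemma 1.** *(a) $\mathcal V$ is output-nulling modulo $\mathcal N$ if and only if $\mathcal V=\mathcal N+\operatorname{im}E\Lambda$ for a zero dynamics $\Lambda$ modulo $\mathcal N$.*

*(b) $\mathcal V^\star(\mathcal V^\star(\mathcal N))=\mathcal V^\star(\mathcal N)$.*

*(c) $x_0\in\mathcal V^\star(\mathcal N)$ if and only if some trajectory modulo $\mathcal N$ from $x_0$ satisfies $\Pi w=0$.*

*Proof.* (a) Given $\mathcal V$, choose vectors $w_j\in\mathcal Z(\mathcal V)$ with $Fw_j\in\mathcal V$ such that the $Ew_j$ form a basis of a complement of $\mathcal N$ in $\mathcal V$. Take them as the columns of $\Lambda$. The converse follows directly from (10).

(b) Let $\mathcal V=\mathcal V^\star(\mathcal N)$ and $\mathcal V'=\mathcal V^\star(\mathcal V)\supseteq\mathcal V$. Then $\mathcal V=\Phi_{\mathcal N}(\mathcal V)\subseteq\Phi_{\mathcal N}(\mathcal V')$. Hence $\mathcal V'=\mathcal V+\Phi_{\mathcal N}(\mathcal V')=\Phi_{\mathcal N}(\mathcal V')$, and so $\mathcal V'\subseteq\mathcal V$.

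(c) If $x_0\in\mathcal V^\star(\mathcal N)$, take $\Lambda$ from (a). Put $w=\Lambda\zeta$, where $\zeta$ solves (11) with $x_0-E\Lambda\zeta(0)\in\mathcal N$. Then $w$ has the required properties.

Conversely, let $\chi(t)$ be the right side of (12). Suppose that $\chi$ stays in a subspace $\mathcal V\supseteq\mathcal N$. By uniqueness of the semimartingale decomposition, $Fw$ and $G_iw$ lie in $\mathcal V$ almost everywhere. So does $Ew\in\chi+\mathcal N$. Hence $\chi\in\Phi_{\mathcal N}(\mathcal V)$ almost everywhere and, by continuity, almost surely for all $t$. Iterate from $\mathcal V=\mathbb R^n$ and put $t=0$. ∎

**Lemma 2.** *Let $X\ge0$, $\lambda\in\mathbb R$ and $M=\Pi_X-\lambda E^\top XE\ge0$.*

*(a) $\mathcal Z(\ker X)=\{w\in\ker M:Ew\in\ker X\}$, and $\ker X$ is input-containing.*

*(b) Let $\Lambda$ be a zero dynamics modulo a subspace of $\ker X$. If $\Delta_\Lambda\le\lambda I$, then $M\Lambda=0$. If $\Delta_\Lambda<\lambda I$, then $XE\Lambda=0$.*

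*Proof.* (a) If $XEw=0$, then $w^\top Mw=w^\top\Pi w+\sum_i(G_iw)^\top XG_iw$. This gives the equality. For $w\in\mathcal Z(\ker X)$ we then have $0=Mw=E^\top XFw$, so $XFw=0$.

(b) Put $Y=\Lambda^\top E^\top XE\Lambda\ge0$. By (10),

$$0\le\operatorname{tr}(\Lambda^\top M\Lambda)=\operatorname{tr}\big(Y(\Delta_\Lambda-\lambda I)\big).$$

Both claims follow. ∎

The next lemma is classical; compare [9] and [12, Theorem 3.2].

**Lemma 3.** *If $\Pi>0$ and the finite cost condition holds, then CGCARE($\Sigma$) has a solution $X\ge0$ with $R_X>0$ and $J^*(x_0)=x_0^\top Xx_0$. The feedback $u=-R_X^{-1}S_X^\top x$ is optimal.*

*Proof.* Solve $\dot X=Q_X-S_XR_X^{-1}S_X^\top$ with $X(0)=0$ in the region $R_X>0$. Completion of squares shows that $x_0^\top X(t)x_0$ is the optimal cost on $[0,t]$. So $X(t)$ is positive semidefinite, nondecreasing and bounded, and $R_{X(t)}\ge D^\top D>0$. The solution is therefore global and converges to an equilibrium $X$ with $x_0^\top Xx_0\le J^*(x_0)$. By (2), the feedback has cost at most $x_0^\top Xx_0$. ∎

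### A. Coercivity of the reduced problem

**Lemma 4.** *Let $\mathcal N$ be input-containing, with quotient $\hat\Sigma$, and let $\lambda\in\mathbb R$. Suppose that no nontrivial zero dynamics modulo $\mathcal N$ has $\Delta_\Lambda\le\lambda I$. Then there is $Y>0$ with $\hat\Pi_Y-\lambda\hat E^\top Y\hat E>0$.*

*Proof.* We work in $\hat\Sigma$ and omit the hats. Consider the linear space of matrices

$$\operatorname{diag}\Big(Y,\ \ t\Pi+E^\top YF+F^\top YE+\sum_iG_i^\top YG_i-\lambda E^\top YE\Big),\qquad Y=Y^\top,\ t\in\mathbb R .$$

If one of them is positive definite, we may increase $t$ until it is positive, because $\Pi\ge0$. Then $Y/t$ proves the lemma.

Otherwise, by separation, a nonzero positive semidefinite matrix is orthogonal to this space. Its diagonal blocks $Z_0,Z\ge0$ satisfy $\Pi Z=0$ and

$$FZE^\top+EZF^\top+\sum_iG_iZG_i^\top-\lambda EZE^\top=-Z_0\le0.\tag{13}$$

In particular $Z\ne0$. After an orthogonal change of the columns of a factor of $Z$, we can write $Z=\Lambda\Lambda^\top+\Lambda_1\Lambda_1^\top$ with $E\Lambda$ injective and $E\Lambda_1=0$. Both $\Pi\Lambda$ and $\Pi\Lambda_1$ vanish.

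If $\Lambda$ had no columns, (13) would give $G_i\Lambda_1=0$ for all $i$. Then (6) would give $Z=0$. So $\Lambda$ has at least one column.

Dropping the terms $G_i\Lambda_1\Lambda_1^\top G_i^\top\ge0$ from (13) gives

$$F\Lambda(E\Lambda)^\top+E\Lambda(F\Lambda)^\top+\sum_iG_i\Lambda(G_i\Lambda)^\top-\lambda E\Lambda(E\Lambda)^\top\le0.\tag{14}$$

Let $p\perp\operatorname{im}E\Lambda$. The quadratic form (14) at $p$ equals $\sum_i|(G_i\Lambda)^\top p|^2$, so it is zero. Thus $(G_i\Lambda)^\top p=0$, and $p$ is in the kernel of the matrix in (14). It follows that $E\Lambda(F\Lambda)^\top p=0$, and hence $(F\Lambda)^\top p=0$.

Consequently $F\Lambda=E\Lambda\Theta_0$ and $G_i\Lambda=E\Lambda\Theta_i$ for some matrices $\Theta_i$, and (14) says that $\Theta_0+\Theta_0^\top+\sum_{i\ge1}\Theta_i\Theta_i^\top\le\lambda I$. In the original coordinates, $O\Lambda$ is a zero dynamics excluded by the hypothesis. ∎

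For $\mathcal N=\mathcal N^\star$, Lemma 4 applies to every $\lambda$. No single $\lambda$ is enough, since admissible trajectories can grow at any rate. We therefore use a sequence of values of $\lambda$ tending to infinity.

**Proposition 1.** *For each $T>0$ there is $c_T$ such that every trajectory of the reduced system satisfies*

$$\mathbb E|\xi(s)|^2\le c_T\,\mathbb E\int_s^{s+T}|y|^2dt\qquad\text{for all }s\ge0.\tag{15}$$

*Proof.* For $\lambda\ge1$ let

$$a(\lambda)=\max\{a\in[0,1]:\ aI\le Y\le I\text{ and }\hat\Pi_Y\ge\lambda\hat E^\top Y\hat E\text{ for some }Y\}.$$

Since $\mathcal V^\star(\mathcal N^\star)=\mathcal N^\star$, there is no nontrivial zero dynamics modulo $\mathcal N^\star$. Lemma 4 thus gives a positive definite solution of the last inequality. It remains a solution when multiplied by a number in $(0,1]$, because $\hat\Pi\ge0$. Hence $a(\lambda)>0$.

By the Tarski–Seidenberg theorem, $1/a$ is a semialgebraic function. A semialgebraic function on a half-line is eventually bounded by a power of its argument [23, §2.6]. So there are an integer $q\ge1$ and $\lambda_0\ge1$ such that $a(\lambda)\ge\lambda^{-q}$ for $\lambda\ge\lambda_0$.

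Put $\mu(t)=\mathbb E|\xi(t)|^2$ and $\eta=\mathbb E\int_s^{s+T}|y|^2dt$. For a matrix $Y$ attaining $a(\lambda)$, Itô's formula gives

$$\frac{d}{dt}\big(e^{-\lambda t}\,\mathbb E\,\xi^\top Y\xi\big)\ge-e^{-\lambda t}\,\mathbb E|y|^2 .$$

Therefore, for $s\le t<t'\le s+T$ and $\lambda\ge\lambda_0$,

$$\mu(t)\le\lambda^q\eta+\lambda^qe^{-\lambda(t'-t)}\mu(t').\tag{16}$$

Let $t_j=s+T(1-2^{-j})$ and $\theta=4^{-q}/2$. Choose $\kappa\ge\lambda_0$ such that $\sigma^{2q}e^{-\sigma T/2}\le\theta$ for all $\sigma\ge\kappa$. Apply (16) on $[t_j,t_{j+1}]$ with $\lambda=\kappa4^j$. With $\sigma=\kappa2^j$ we have $\lambda\le\sigma^2$ and $\lambda(t_{j+1}-t_j)=\sigma T/2$. Hence

$$\mu(t_j)\le\kappa^q4^{qj}\eta+\theta\,\mu(t_{j+1}).$$

Iteration gives $\mu(s)\le2\kappa^q\eta+\theta^k\mu(t_k)$ for every $k$. Since $\mu$ is bounded on $[s,s+T]$, (15) holds with $c_T=2\kappa^q$. ∎

### B. The optimal cost

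Proposition 1 gives lower bounds on the cost. The next result gives the matching upper bounds.

**Proposition 2.** *Let $\tilde\Pi\ge0$ vanish on $\mathcal Z(\mathcal N^\star)$. Let $\tilde{\mathcal V}$ be output-nulling modulo $\mathcal N^\star$ for the weight $\tilde\Pi$. For all $T,\delta>0$ there is a constant feedback for $\Sigma$ such that*

$$\mathbb E\int_0^Tw^\top\tilde\Pi w\,dt\le\delta|x_0|^2\qquad\text{for all }x_0\in\tilde{\mathcal V}.$$

*Proof.* For each of the finitely many steps of (4), use Lemma 1(a) to choose a zero dynamics $\Lambda_k$ representing $\mathcal V_k$ modulo $\mathcal N_k$. Its columns lie in $\mathcal Z(\mathcal V_k)\subseteq\ker\tilde\Pi$, so it is also a zero dynamics for $\tilde\Pi$. Choose one more, for the weight $\tilde\Pi$, representing $\tilde{\mathcal V}$ modulo $\mathcal N^\star$. Fix $\lambda>0$ such that $\Delta_\Lambda<\lambda I$ for all of them and $A+A^\top+\sum_iA_i^\top A_i<\lambda I$.

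For $\varepsilon>0$ consider the cost $\mathbb E\int_0^\infty e^{-\lambda t}w^\top(\tilde\Pi+\varepsilon I)w\,dt$, which is finite for $u=0$. Lemma 3, applied with $A-\frac\lambda2I$ in place of $A$, gives its value matrix $X_\varepsilon$ and an optimal constant feedback. As $\varepsilon\downarrow0$, the matrices $X_\varepsilon$ decrease to some $X_0\ge0$ with

$$\tilde\Pi_{X_0}-\lambda E^\top X_0E\ge0 .$$

Apply Lemma 2 with the weight $\tilde\Pi$. If $\mathcal N_k\subseteq\ker X_0$, part (b) gives $\mathcal V_k\subseteq\ker X_0$. Since $\tilde\Pi$ vanishes on $\mathcal Z(\mathcal V_k)$, part (a) then gives $\mathcal N_{k+1}\subseteq\ker X_0$. Hence $\mathcal N^\star\subseteq\ker X_0$, and one more use of (b) gives $\tilde{\mathcal V}\subseteq\ker X_0$.

Under the optimal feedback for $\varepsilon$, the integral in the statement is at most $e^{\lambda T}x_0^\top X_\varepsilon x_0$. It remains to take $\varepsilon$ small. ∎

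*Proof of Theorem 1.* (i) Necessity follows from (15) with $s=0$. Sufficiency is Proposition 2 with $\tilde\Pi=\Pi$ and $\tilde{\mathcal V}=\mathcal N^\star$.

(ii) Lemma 4 with $\lambda=0$ gives $Y>0$ and $\alpha>0$ with $\hat\Pi_Y\ge\alpha I$. For a trajectory of finite cost $J$, (2) and (15) give

$$\alpha\,\mathbb E\int_0^T|\hat w|^2dt\le J+\|Y\|\,\mathbb E|\xi(T)|^2\le(1+c_1\|Y\|)\,J .$$

Let $T\to\infty$. We also record a consequence of (15):

$$\mathbb E|\xi(t)|^2\to0\quad\text{along every trajectory of finite cost.}\tag{17}$$

(iii) and (iv). If $\Sigma$ satisfies the finite cost condition, then so does $\hat\Sigma$. The same is true if CGCARE($\hat\Sigma$) has a solution $P\ge0$, by the observation after (3). In both cases $\hat\Sigma$ is stabilizable by (ii).

Assume now that $\hat\Sigma$ is stabilizable. Apply Lemma 3 to $\hat\Sigma$ with the weight $\hat\Pi_Y>0$, and call the solution $Y'$. Since $(\hat\Pi_Y)_{Y'}=\hat\Pi_{Y+Y'}$, the matrix $P=Y+Y'>0$ solves CGCARE($\hat\Sigma$), and $\hat R_P>0$.

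Let $P'\ge0$ be any solution. By (2), (3) and (17), every trajectory of $\hat\Sigma$ from $\xi_0$ has cost at least $\xi_0^\top P'\xi_0$. The feedback associated with $P'$ has at most this cost. So $P'$ is the value matrix of $\hat\Sigma$, which proves uniqueness.

By (3) and (6), $\Pi_{\overline X}\ge0$ and

$$\ker\overline X=\mathcal N^\star,\qquad\mathcal Z(\mathcal N^\star)\subseteq\ker\Pi_{\overline X},\qquad\mathcal N^\star+E\ker\Pi_{\overline X}=\mathbb R^n.\tag{18}$$

Let $T\to\infty$ in (2) with $X=\overline X$. If the cost is finite, (17) gives the second identity in (7). If it is infinite, both sides of that identity are infinite, because $\overline X\ge0$.

By (18), Proposition 2 applies with $\tilde\Pi=\Pi_{\overline X}$ and $\tilde{\mathcal V}=\mathbb R^n$. Suppose that the gain has been chosen on $[0,j)$, so that $\mathbb E|x(j)|^2\le\beta_j|x_0|^2$ for some $\beta_j\ge1$. On $[j,j+1)$ use the gain of Proposition 2 for $T=1$ and tolerance $\delta2^{-j-1}/\beta_j$. Conditioning on $\mathscr F_j$ and summing over $j$ gives

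$$\mathbb E\int_0^\infty w^\top\Pi_{\overline X}\,w\,dt\le\delta|x_0|^2 .$$

This proves the finite cost condition, the formula for $J^*$ and the last assertion of (iv). ∎

The same construction proves a *continuation property*. Under the finite cost condition, any trajectory on $[0,j]$ can be continued so that $\mathbb E\int_j^\infty w^\top\Pi_{\overline X}w\,dt$ is arbitrarily small.

### C. Geometric conditions

The following result removes $\overline X$ from the existence tests.

**Proposition 3.** *Assume the finite cost condition, and let $\mathcal N\subseteq\mathcal N^\star$. Then $\overline{\mathcal V}^\star(\mathcal N)=\mathbb R^n$ if and only if $\mathcal V^\star(\mathcal N)=\mathcal N^\star$.*

*Proof.* The first equality means that $\mathcal N+E\ker\Pi_{\overline X}=\mathbb R^n$. If $\mathcal V^\star(\mathcal N)=\mathcal N^\star$, then $\mathcal N^\star=\mathcal N+E\mathcal Z(\mathcal N^\star)$, and (18) gives the first equality.

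Conversely, let $x\in\mathcal N^\star$ and choose $w\in\ker\Pi_{\overline X}$ with $x-Ew\in\mathcal N$. Then $Ew\in\ker\overline X$. By Lemma 2(a), $w\in\mathcal Z(\mathcal N^\star)$ and $Fw\in\mathcal N^\star$. Thus $\mathcal N^\star$ is output-nulling modulo $\mathcal N$, and

$$\mathcal N^\star\subseteq\mathcal V^\star(\mathcal N)\subseteq\mathcal V^\star(\mathcal N^\star)=\mathcal N^\star.\qquad∎$$

*Proof of Theorem 2.* Under the finite cost condition, (7) shows that a trajectory is optimal exactly when $\Pi_{\overline X}w=0$. Lemma 1(c) then gives the last assertion of the theorem.

Each $w\in\mathcal Z(\mathcal V^\star)$ can be written as $w'+(0,u)$, with $w'\in\mathcal Z(\mathcal V^\star)$ and $Fw'\in\mathcal V^\star$. Hence (8) says that $\mathcal V^\star$ is input-containing. By Lemma 1(b) and (4), this is equivalent to $\mathcal V^\star=\mathcal N^\star$. Proposition 3 with $\mathcal N=\{0\}$ now proves (A)⇔(D).

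If (A) holds, then $E\ker\Pi_{\overline X}=\mathbb R^n$. By (3), $\overline X$ solves CGCARE($\Sigma$). It vanishes on $\mathcal V^\star$, and its feedback is optimal. So (A) implies (B) and (C). Clearly (B) implies (A).

Finally, let $X$ satisfy (C). Its feedback has finite cost. By (3) and Lemma 2(a), $\ker X=E\mathcal Z(\ker X)$ and $F\mathcal Z(\ker X)\subseteq\ker X$. So $\ker X$ is output-nulling modulo $\{0\}$ and input-containing. Since it contains $\mathcal V^\star$, it equals $\mathcal V^\star$, and (D) follows. ∎

### D. Distributional solutions

*Proof of Theorem 3.* The last assertion follows from Proposition 3, and (A)⇒(B) is immediate. For the other implications, put $\pi=\pi_{\mathcal S_\circ}$ and

$$\mathcal Z_\circ=\ker(\pi E)\cap\ker H\cap\bigcap_i\ker G_i .$$

By (5) and (18), $F\mathcal Z_\circ=\mathcal S_\circ$ and $\mathcal Z_\circ\subseteq\mathcal Z(\mathcal N^\star)\subseteq\ker\Pi_{\overline X}$.

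(B)⇒(C). We may assume that the costs are bounded. Integration by parts gives

$$\sum_i\int_0^\infty\varphi\,G_iw_k\,dW_i=-\varphi(0)x_0-E\langle w_k,\varphi'\rangle-F\langle w_k,\varphi\rangle .$$

Take $\varphi=1$ on $[0,T]$. By the Itô isometry, each sequence $G_iw_k$ is bounded in $L^2(\Omega\times[0,T])$. So is $Hw_k$.

Let $\bar w_k$ be the orthogonal projection of $w_k$ onto $\mathcal Z_\circ^\perp$. It is a trajectory modulo $\mathcal S_\circ$, because $\pi E$, $\pi F$ and $G_i$ vanish on $\mathcal Z_\circ$. By the definition of $\mathcal Z_\circ$, there is a constant $c$ with

$$|\bar w_k|^2\le c\Big(|\pi x_k|^2+|Hw_k|^2+\sum_i|G_iw_k|^2\Big).$$

Together with (12) and Gronwall's inequality, this shows that $\bar w_k$ is bounded in $L^2(\Omega\times[0,T])$ for each $T$.

A diagonal subsequence converges weakly, for each $T$, to an admissible process $\bar w$. Time integration and Itô integration are bounded linear maps on the progressively measurable elements of $L^2(\Omega\times[0,T])$. Hence $\bar w$ satisfies (12) with $\mathcal N=\mathcal S_\circ$. By (7), $\Pi_{\overline X}\bar w_k=\Pi_{\overline X}w_k\to0$ in $L^2$, so $\Pi_{\overline X}\bar w=0$. Lemma 1(c) gives (C).

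(C)⇒(A). We first construct a polynomial matrix $L(\sigma)=\sum_jL_j\sigma^j$ such that

$$\operatorname{im}L_j\subseteq\mathcal Z_\circ,\qquad(\sigma E-F)L(\sigma)s=s\quad\text{for all }s\in\mathcal S_\circ.\tag{19}$$

It suffices to find, for each $s\in\mathcal S_\circ$, a polynomial $p$ with coefficients in $\mathcal Z_\circ$ and $(\sigma E-F)p=s$. We argue by induction along (5). If $s\in\mathcal S_{j+1}$, then $s=Fw$ with $w\in\mathcal Z_\circ$ and $Ew\in\mathcal S_j$. If $p_1$ works for $Ew$, then $\sigma p_1-w$ works for $s$.

By Lemma 1(c), there is a trajectory $\bar w$ modulo $\mathcal S_\circ$ from $x_0$ with $\Pi_{\overline X}\bar w=0$. For $t\ge0$ put

$$b(t)=x_0+\sum_i\int_0^tG_i\bar w\,dW_i,\qquad\rho(t)=b(t)+\int_0^tF\bar w\,ds-E\bar w(t),$$

and extend both by zero to $t<0$. By (12), $\rho$ takes values in $\mathcal S_\circ$.

Let $\psi_k\in C_c^\infty(0,1/k)$ be nonnegative with integral one. Write $\partial=d/dt$ and define

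$$\tilde w_k=\psi_k*\bar w+L(\partial)\,\partial(\psi_k*\rho).$$

The convolutions use only past values. So $\tilde w_k$ is admissible, has smooth paths and vanishes for $t\le0$. By (19), $(\partial E-F)\tilde w_k=\partial(\psi_k*b)$, and

$$E\tilde w_k(t)=\int_0^tF\tilde w_k\,ds+(\psi_k*b)(t),\qquad G_i\tilde w_k=\psi_k*G_i\bar w,\qquad\Pi_{\overline X}\tilde w_k=0.\tag{20}$$

Let $w_k$ be the trajectory of $\Sigma$ from $x_0$ driven by the input component of $\tilde w_k$. Then $w_k=\tilde w_k+(e_k,0)$, and (20) gives

$$e_k(t)=\int_0^tAe_k\,ds+\sum_i\int_0^tA_ie_k\,dW_i+h_k(t),$$

$$h_k(t)=b(t)-(\psi_k*b)(t)+\sum_i\int_0^t(\psi_k*G_i\bar w-G_i\bar w)\,dW_i .$$

For each $T$, $h_k\to0$ in $L^2(\Omega\times[0,T])$. By Gronwall's inequality, the same holds for $e_k$. Hence $\mathbb E\int_0^Tw_k^\top\Pi_{\overline X}w_k\,dt\to0$ and, in $L^2(\Omega)$,

$$\langle w_k,\varphi\rangle\to\langle\bar w,\varphi\rangle+\sum_j(-1)^{j+1}L_j\langle\rho,\varphi^{(j+1)}\rangle.\tag{21}$$

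Choose increasing indices $k_j$ with $\mathbb E\int_0^jw_{k_j}^\top\Pi_{\overline X}w_{k_j}dt\le1/j$. Use the continuation property to modify $w_{k_j}$ after time $j$, so that the remaining integral is at most $1/j$. By (7), the modified sequence is minimizing. Each $\varphi$ has compact support, so (21) still holds along this sequence. ∎

The limit in (21) is $\bar w+L(\partial)\partial\rho$. Besides impulses at $t=0$, it may contain white noise and its derivatives at all later times.

### E. The problem with stability

*Proof of Theorem 4.* Let $X_\varepsilon$ be given by Lemma 3 for the weight $\Pi+\varepsilon I$. Its optimal feedback is stabilizing, because it has finite cost for this weight. As $\varepsilon\downarrow0$, the matrices $X_\varepsilon$ decrease to some $X\ge0$ with $\Pi_X\ge0$. Exchanging the infima over $\varepsilon$ and over square-integrable trajectories gives $J^+(x_0)=x_0^\top Xx_0$. The costs of these feedbacks tend to zero uniformly on the unit ball of $\ker X$. It remains to show that every final subspace $\mathcal N^+$ equals $\ker X$.

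We claim that both operations preserve the inclusion $\mathcal N\subseteq\ker X$. For the first, this is Lemma 2(a). For the second, Lemma 2(b) gives $\Pi_X\Lambda=0$.

Let $\zeta$ solve (11) from a deterministic $\zeta_0$. The matrix $\mathbb E\,\zeta\zeta^\top$ evolves under an order-preserving linear semigroup whose generator maps $I$ to $\Delta_\Lambda\le0$. Hence $\mathbb E\,\zeta\zeta^\top\le|\zeta_0|^2I$ at all times. Given $x_0$, choose a square-integrable trajectory $w$ from $x_0$. Itô's formula and (10) give

$$\frac d{dt}\,\mathbb E\big[x^\top XE\Lambda\zeta\big]=\mathbb E\big[w^\top(\Pi_X-\Pi)\Lambda\zeta\big]=0 .$$

Since $\liminf_{t\to\infty}\mathbb E|x(t)|^2=0$, we obtain $x_0^\top XE\Lambda\zeta_0=0$. As $x_0$ and $\zeta_0$ are arbitrary, $XE\Lambda=0$. This proves the claim, and so $\mathcal N^+\subseteq\ker X$.

Conversely, $\mathcal N^+$ is input-containing and has no nontrivial non-expanding zero dynamics. Lemma 4 with $\lambda=0$ and (6) give $X'\ge0$ with $\ker X'=\mathcal N^+$ and $\Pi_{X'}\ge0$. By (2), every square-integrable trajectory has cost at least $x_0^\top X'x_0$. Hence $X\ge X'$ and $\ker X\subseteq\mathcal N^+$. ∎

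## IV. Concluding remarks

For constant coefficients and a semidefinite cost, recursion (4) reduces the singular stochastic LQ problem to a coercive one. Under the finite cost condition, tests (8) and (9) separate three cases. Regular solutions may exist from all initial states; distributions may be needed and suffice; or some initial states may have no distributional solution in the mean-square sense. The third case does not occur without noise.

We have not treated indefinite weights or attainment on a finite horizon. It would also be useful to find a larger class of generalized trajectories in which the infimum is attained in the third case.
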